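\documentclass[a4paper]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{The Incentive Ratio of Withholding in Exchange Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent may keep part of his endowment off the market and recover a fraction $\theta\in(0,1]$ of it after trading. We determine how much this can multiply his utility, for positive endowments and utilities that are homogeneous of degree one. For competitive equilibrium in Cobb--Douglas markets with $m$ commodities, a theorem of Polak implies the bound $m$. We replace it by an explicit constant, about $1.5905$ for $\theta=1$, and construct economies showing that no smaller constant works. Two further lower bounds apply to every Pareto efficient and individually rational mechanism. With two Cobb--Douglas agents and two commodities the ratio is at least $\ee^{\theta/\ee}$, and competitive equilibrium attains this value. With $n$ CES agents of any fixed elasticity below one and more than $n$ commodities, the best attainable ratio is exactly $n$, however small $\theta$ is.
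\end{abstract}

\section{Introduction}

A market can only allocate the goods that are brought to it. An owner who sells less than he has may improve his terms of trade and still enjoy what he left at home. By a classical theorem of Postlewaite \cite{Postlewaite}, no efficient and individually rational way of organising exchange is immune to this. The theorem does not say whether the reward is negligible or enormous.

In this paper we measure the reward by the \textit{incentive ratio} \cite{Chen2011}, the largest factor by which one agent can raise his utility. Polak \cite{Polak} brought this concept to exchange economies, with the utility function as the strategic variable. For Cobb--Douglas markets with positive endowments he proved the upper bound $\ee^{1/\ee}\approx1.4447$ for two commodities and the upper bound $m$ for $m$ commodities. Both carry over to withholding (Remark \ref{rem:imitate}). He also noted that with perfect complements even the destruction of goods can pay without limit. We ask how far these three conclusions can be improved for withholding, either by a sharper analysis or by a better mechanism.

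Throughout, endowments are positive, utilities are homogeneous of degree one, and a fraction $\theta\in(0,1]$ of the hidden goods is recovered. First, the bound $m$ can be lowered to a constant $c(\theta)$, with $c(1)\approx1.5905$, and a family of chain economies shows that this constant is best possible (Theorem \ref{thm:cd}). Second, for two agents and two commodities the ratio is $\ee^{\theta/\ee}$, and no efficient and individually rational mechanism has a smaller one (Theorem \ref{thm:two}). Third, for CES utilities with any fixed elasticity below one and $m>n$, a change of mechanism can lower the ratio from $\infty$ to the number of agents $n$, and no further (Theorem \ref{thm:ces}). Under gross substitutes, competitive equilibrium has ratio at most $1+\theta$. Within the CES family, Cobb--Douglas is therefore the exact point at which a guarantee independent of the size of the economy becomes possible.

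\subsection*{Related work}

Incentive ratios were first computed for Fisher markets, where they equal $\ee^{1/\ee}$ for Cobb--Douglas utilities and are at most $2$ for Leontief and gross substitutes utilities \cite{Chen2011}, \cite{Chen2012}, \cite{Chen2016}, \cite{Chen2022}. Buyers in that model own only money, so they have no goods to hide. The closest work to ours is \cite{Polak}, which points out that the literature on manipulation via endowments gives no magnitudes. That literature includes profitable destruction \cite{AumannPeleg}, withholding with full recovery \cite{Postlewaite} and with partial recovery \cite{Thomson}, \cite{Yi}, and variants for indivisible goods \cite{AtlamazKlaus} and quasi-linear utilities \cite{Lahiri}. Theorems \ref{thm:two} and \ref{thm:ces} can be read as sharp quantitative forms of Postlewaite's theorem. Impossibility results in exchange economies are quantified in a different way in \cite{Cho}, where it is preferences that are misreported. We are not aware of earlier tight ratios for withholding.

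Several ingredients are borrowed. Comparing two equilibria through the componentwise minimum of their prices is a standard device under gross substitutes; see \cite{PolterovichSpivak}. Separating the commodities that became cheaper from those that became dearer is used for Fisher markets in \cite{Chen2016}; we make such a separation at every threshold. Proposition \ref{prop:ces} is an instance of immiserising growth \cite{Bhagwati}. The easy half of Theorem \ref{thm:ces} uses midpoint domination from bargaining theory \cite{Sobel}.

\subsection*{Organisation}

Section \ref{sec:prelim} sets up the model. Section \ref{sec:walras} deals with competitive equilibrium, mostly in Cobb--Douglas markets. Section \ref{sec:mechanisms} proves the lower bounds for arbitrary mechanisms and collects the results in a table. Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries, equilibrium and mechanisms}
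\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\ee$ is the base of the natural logarithm. Inequalities and minima of vectors are taken componentwise. There are $n\ge2$ agents and $m\ge2$ commodities.

\begin{definition}[Economy]
An economy $\xi$ gives each agent $i\in[n]$ an endowment $e_i\in\R^m_+$ and a utility function $u_i:\R^m_+\to\R_+$ that is continuous, concave, nondecreasing, homogeneous of degree one and not identically zero. An allocation is a list of bundles $x_i\in\R^m_+$ with $\sum_ix_i\le\sum_ie_i$.
\end{definition}

A \textit{market} $M$ specifies which utility functions may occur. We use the following ones.
\begin{enumerate}
\item Linear: $u_i(x)=\alpha_i\cdot x$ with $\alpha_i\ge0$.
\item Cobb--Douglas: $u_i(x)=\prod_jx_j^{\alpha_{ij}}$ with $\alpha_i\ge0$ and $\sum_j\alpha_{ij}=1$.
\item CES with a fixed exponent $\rho<1$, $\rho\neq0$: $u_i(x)=(\sum_j\alpha_{ij}x_j^\rho)^{1/\rho}$ with all $\alpha_{ij}>0$. The elasticity of substitution $1/(1-\rho)$ is below one exactly when $\rho<0$.
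\item Substitutes: each $u_i$ is either linear, or has a single-valued demand at positive prices such that, at fixed income, the demand for a commodity does not fall when other prices rise. This market contains the linear and Cobb--Douglas markets and the CES markets with $0<\rho<1$.
\end{enumerate}

As in the bounded results of \cite{Polak}, we impose the following on all economies.

\begin{assumption}
\label{ass}
All $e_{ij}$ are positive. In linear and Cobb--Douglas markets, each commodity $j$ has $\alpha_{ij}>0$ for some agent $i$.
\end{assumption}

\begin{definition}[Competitive equilibrium]
A competitive equilibrium is a pair $(p,x)$ with $p\in\R^m_{++}$ such that $\sum_ix_i=\sum_ie_i$ and each $x_i$ maximises $u_i$ over $\{y\ge0:p\cdot y\le p\cdot e_i\}$. The set of equilibrium allocations is denoted by $\mathcal E(\xi)$.
\end{definition}

By homogeneity, every agent spends his whole income. In linear, Cobb--Douglas and CES markets, Assumption \ref{ass} guarantees that an equilibrium exists and that requiring positive prices loses nothing. In Cobb--Douglas markets the equilibrium is unique up to the scale of $p$, and is found from the linear equations (see \cite{Eaves})
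\begin{equation}
\label{eq:linear}
p_j\sum_{i}e_{ij}=\sum_{i}\alpha_{ij}\,(p\cdot e_i),\qquad j\in[m].
\end{equation}

\begin{definition}[Mechanism]
Fix $M$, $n$ and $m$. A mechanism $\varphi$ assigns an allocation to every economy. It is individually rational if $u_i(\varphi_i(\xi))\ge u_i(e_i)$ for all $i$ and $\xi$. It is efficient if no allocation is ever weakly better than $\varphi(\xi)$ for all agents and strictly better for one.
\end{definition}

A mechanism need not be continuous, anonymous or independent of the units of measurement. In Cobb--Douglas markets, competitive equilibrium is an efficient and individually rational mechanism.

\subsection{The withholding ratio and an example in linear markets}

Agent $i$ may withhold any bundle $h$ with $0\le h_j<e_{ij}$ for all $j$. The declared economy $\xi'$ is $\xi$ with $e_i$ replaced by $e_i-h$, and it again satisfies Assumption \ref{ass}. All utility functions are reported truthfully. Primes refer to the declared economy.

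\begin{definition}[Withholding ratio]
Let $\theta\in(0,1]$. The withholding ratios of competitive equilibrium and of a mechanism $\varphi$ are
$$
\zeta^M_\theta(n,m)=\sup_{\xi,i,h}\ \sup_{x\in\mathcal E(\xi),\,x'\in\mathcal E(\xi')}\frac{u_i(x'_i+\theta h)}{u_i(x_i)},
\qquad
\zeta_\theta(\varphi)=\sup_{\xi,i,h}\frac{u_i(\varphi_i(\xi')+\theta h)}{u_i(\varphi_i(\xi))},
$$
where $\xi$ ranges over the economies of $M$ with $n$ agents and $m$ commodities. We put $\zeta^M_\theta=\sup_{n,m}\zeta^M_\theta(n,m)$.
\end{definition}

The quotient in this definition will be called the \textit{gain}. For competitive equilibrium we may take $i=1$.

\begin{remark}
\label{rem:imitate}
A Cobb--Douglas agent can imitate withholding by lying about his exponents. If $(p',x')$ is the equilibrium of $\xi'$, let him declare all of $e_1$ and report $\alpha'_{1j}=p'_j(x'_{1j}+h_j)/(p'\cdot e_1)$. Then $p'$ still clears the market and he obtains $x'_1+h$. So the bounds $m$ and (for two commodities) $\ee^{1/\ee}$ of \cite{Polak} apply to withholding. Our proofs do not use them.
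\end{remark}

\begin{example}
\label{ex:linear}
Let $u_1(x_1)=x_{11}+x_{12}$, $u_2(x_2)=x_{21}$, $e_1=(1,\epsilon)$ and $e_2=(\epsilon,1)$. Suppose agent 1 declares $(z,\epsilon)$ with $0<z\le1$, and normalise $p_2=1$. He is the only buyer of commodity 2, so he must afford all of it, which means $p_1\ge1/z$. If $p_1>1/z$ he spends everything on commodity 2 and demands too much. Hence $p_1=1/z$. The choices $z=1$ and $z=\epsilon$ give
\begin{align*}
&\textbf{Truthful} && \textbf{Withholding}\\
&h=(0,0) && h=(1-\epsilon,0)\\
&p=(1,1) && p'=(1/\epsilon,1)\\
&x_1=(0,1+\epsilon) && x'_1+\theta h=(\theta(1-\epsilon),1+\epsilon).
\end{align*}
The gain approaches $1+\theta$ as $\epsilon\to0$.
\end{example}

\section{The withholding ratio of competitive equilibrium}
\label{sec:walras}

Our upper bounds rest on one inequality. It limits the value of what is hidden among the commodities whose prices rise the least.

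\begin{proposition}
\label{prop:cut}
In a substitutes market, let agent 1 withhold $h$. Let $(p,x)$ and $(p',x')$ be equilibria of $\xi$ and $\xi'$, scaled so that $p\cdot e_1=p'\cdot(e_1-h)=1$. Fix $t>0$ and put $L=\{j:p'_j\le tp_j\}$. Let $s_k$ and $s'_k$ be the fractions of his income that agent $k$ spends on $L$ in the two equilibria. Then
\begin{enumerate}
\item[i)] $s'_k\ge s_k$ for all $k\in[n]$;
\item[ii)] $s'_1/t+\sum_{j\in L}p_jh_j\le s_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $q=\min\{p,p'/t\}$. It agrees with $p'/t$ on $L$ and with $p$ outside $L$.

$i)$ Suppose first that agent $k$ has a single-valued demand. By homogeneity, his spending fractions depend neither on his income nor on the scale of prices, so fix his income at $1$. Moving from $p$ to $q$ only lowers prices in $L$. Spending outside $L$ therefore does not rise, and spending on $L$ does not fall. Moving on from $q$ to $p'/t$ only raises prices outside $L$, so again spending on $L$ does not fall.

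Now suppose that $u_k$ is linear. If agent $k$ buys $l\in L$ at $p$ and $j\notin L$ at $p'$, then $\alpha_{kl},\alpha_{kj}>0$, $\alpha_{kl}/p_l\ge\alpha_{kj}/p_j$ and $\alpha_{kj}/p'_j\ge\alpha_{kl}/p'_l$. This gives $p'_j/p_j\le p'_l/p_l\le t$, a contradiction. So $s_k=0$ or $s'_k=1$.

$ii)$ Let $b_k$ and $b'_k$ be the incomes of agent $k$ in the two equilibria. We use market clearing in $\xi'$ for the commodities in $L$, and in $\xi$ for the others:
$$
\sum_kq\cdot e_k=\sum_{j\in L}q_jh_j+\sum_k\left(\frac{s'_kb'_k}{t}+(1-s_k)b_k\right).
$$
For $k\neq1$, both $b'_k/t$ and $b_k$ are at least $q\cdot e_k$. By $i)$, the $k$-th term of the last sum is then at least $q\cdot e_k$. Removing these terms from both sides leaves
$$
\frac{s'_1}{t}+1-s_1\le q\cdot e_1-\sum_{j\in L}q_jh_j\le p\cdot e_1-\sum_{j\in L}p_jh_j,
$$
where the second step uses $q\le p$ and $h\le e_1$. Since $p\cdot e_1=1$, this is the claim.
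\end{proof}

\begin{proposition}
\label{prop:gs}
For the substitutes market and for the linear market, $\zeta^M_\theta=1+\theta$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:cut} with $t=\min\{p'_j/p_j:x'_{1j}>0\}$. Then $s'_1>0$ and $s'_1/t\le s_1\le s'_1$, so $t\ge1$. Hence $p\cdot x'_1\le p'\cdot x'_1=1$. Also $p\cdot h\le1$, so the bundle $(x'_1+\theta h)/(1+\theta)$ is affordable in the truthful equilibrium. By homogeneity the gain is at most $1+\theta$. Example \ref{ex:linear} gives the lower bound.
\end{proof}

The slightest complementarity destroys this bound, even when equilibria are unique.

\begin{proposition}
\label{prop:ces}
For a CES market with $\rho<0$, $\zeta^M_\theta(n,m)=\infty$ for all $n,m\ge2$.
\end{proposition}

\begin{proof}
Give all agents the utility $u(x)=(\sum_jx_j^\rho)^{1/\rho}$ and let the total endowment be $\omega=(z,1,\dots,1)$ with $z\geq1$. Let $e_1=(z-\delta,\delta,\dots,\delta)$ and divide the rest equally. In equilibrium everyone consumes a multiple of $\omega$, prices are proportional to $\nabla u(\omega)$, and agent 1 has utility $\nabla u(\omega)\cdot e_1$. As $\delta\to0$ this tends to $f(z)=z^\rho(z^\rho+m-1)^{1/\rho-1}$. Withholding $z-1$ units of commodity 1 thus gives a limiting gain of at least $f(1)/f(z)$, even if nothing is recovered. Finally, $f(z)\to0$ as $z\to\infty$.
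\end{proof}

We turn to Cobb--Douglas markets, abbreviated CD. Given positive numbers $a_1,\dots,a_K$ with sum $1$ and nonnegative numbers $\eta_1,\dots,\eta_K$, we write
$$A_l=a_1+\dots+a_l,\qquad H_l=\eta_1+\dots+\eta_l,\qquad A_0=H_0=0.$$
The next proposition has two parts. The first bounds every gain in terms of such numbers. The second builds economies in which the constraints of the first part hold with equality in the limit.

\begin{proposition}
\label{prop:chain}
\begin{enumerate}
\item[i)] For every Cobb--Douglas economy and every $h$, there are $K\le m$, numbers $a_l,\eta_l$ as above and $0<t_1<\dots<t_K$ such that $H_l\le A_l(1-1/t_l)$ for all $l\in[K]$ and the gain is at most
\begin{equation}
\label{eq:upper}
\prod_{l=1}^K\left(\frac1{t_l}+\frac{\theta\eta_l}{a_l}\right)^{a_l}.
\end{equation}
\item[ii)] Let $K=m$ and suppose that $H_j<A_j$ for all $j\in[m]$. Then for every $n\ge m$,
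\begin{equation}
\label{eq:lower}
\zeta^{\mathrm{CD}}_\theta(n,m)\ge\prod_{j=1}^m\left(1-\frac{H_j}{A_j}+\frac{\theta\eta_j}{a_j}\right)^{a_j}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
$i)$ Scale prices as in Proposition \ref{prop:cut}. Let $t_1<\dots<t_K$ be the values of $p'_j/p_j$ on the commodities with $\alpha_{1j}>0$, and let $G_l$ consist of those among them with value $t_l$. Put $a_l=\sum_{j\in G_l}\alpha_{1j}$ and $\eta_l=\sum_{j\in G_l}p_jh_j$. For $t=t_l$ we have $s_1=s'_1=A_l$, so Proposition \ref{prop:cut} gives $A_l/t_l+H_l\le A_l$. Since $x_{1j}=\alpha_{1j}/p_j$ and $x'_{1j}=\alpha_{1j}/p'_j$, the gain equals
$$
\prod_{l=1}^K\prod_{j\in G_l}\left(\frac1{t_l}+\frac{\theta p_jh_j}{\alpha_{1j}}\right)^{\alpha_{1j}}.
$$
The weighted AM--GM inequality within each $G_l$ yields \eqref{eq:upper}.

$ii)$ Put $F_j=A_j-H_j$, so that $F_0=0$ and $F_j>0$ for $j\in[m]$. We first describe the economy with some endowments equal to zero.
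\begin{itemize}
\item Agent 1 has exponents $(a_1,\dots,a_m)$ and endowment $(\eta_1,\dots,\eta_{m-1},\eta_m+F_m)$. He withholds $h=(\eta_1,\dots,\eta_m)$.
\item For $j\in[m-1]$, agent $j+1$ owns $F_j$ units of commodity $j$ and wants only commodity $j+1$.
\item Any further agents own nothing and have the same exponents as agent 1.
\end{itemize}
Let $b$ be the income of agent 1 and $\omega_j>0$ the declared supply of commodity $j$. The equations \eqref{eq:linear} read
\begin{equation}
\label{eq:chain}
p_j\omega_j=a_jb+p_{j-1}F_{j-1},\qquad j\in[m],
\end{equation}
where the last term is absent for $j=1$. They determine $p$ as a linear function of $b$, so $p$ is unique up to scale. Take $b=1$.

Without withholding, $\omega_j=\eta_j+F_j=a_j+F_{j-1}$. Hence $p_j=1$ and $x_{1j}=a_j$ for all $j$. With withholding, $\omega_j=F_j$. Hence $p'_j=A_j/F_j$ and $x'_{1j}=a_j(1-H_j/A_j)$. The gain is therefore the right-hand side of \eqref{eq:lower}.

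To satisfy Assumption \ref{ass}, add $\delta>0$ of every commodity to every endowment and keep the same $h$. Then $h_j<e_{1j}$ for all $j$. Scale the prices of the true and of the declared economy to have sum $1$. As $\delta\to0$, every limit point of either price vector solves the corresponding system \eqref{eq:chain}. So both converge to positive multiples of the vectors just computed, and the gain converges as well.
\end{proof}

\begin{proposition}
\label{prop:two}
For every $n\ge2$, $\zeta^{\mathrm{CD}}_\theta(n,2)=\ee^{\theta/\ee}$.
\end{proposition}

\begin{proof}
In \eqref{eq:upper}, the first factor is at most $1$ because $1/t_1+\eta_1/a_1\le1$. If there is a second factor, then $1/t_2+\eta_2\le1$, so that factor is at most $\max\{1,\theta/a_2\}^{a_2}$. The maximum of $(\theta/a)^a$ over $a>0$ is $\ee^{\theta/\ee}$, attained at $a=\theta/\ee$. For the lower bound, take $a_2=\theta/\ee$, $\eta_1=0$ and $\eta_2\to1$ in \eqref{eq:lower}.
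\end{proof}

A third commodity already helps the manipulator.

\begin{example}[A chain of length three]
Let $\theta=1$, $u_1(x_1)=x_{11}^{1/2}x_{12}^{1/4}x_{13}^{1/4}$, $u_2(x_2)=x_{22}$ and $u_3(x_3)=x_{33}$. Up to the perturbation above, let $e_1=(0,\frac14,\frac34)$, $e_2=(\frac12,0,0)$ and $e_3=(0,\frac12,0)$.
\begin{align*}
&\textbf{Truthful} && \textbf{Withholding}\\
&h=(0,0,0) && h=(0,\tfrac14,\tfrac34-\epsilon)\\
&p=(1,1,1) && p'=(1,\tfrac32,1/\epsilon)\\
&x_1=(\tfrac12,\tfrac14,\tfrac14) && x'_1+h=(\tfrac12,\tfrac5{12},\tfrac34-\tfrac34\epsilon).
\end{align*}
As $\epsilon\to0$, the gain approaches $5^{1/4}\approx1.495>\ee^{1/\ee}$.
\end{example}

Longer chains help more, but only up to a limit, which we now identify. For $\lambda\in(0,1)$ let
$$
w(s)=\begin{cases}1&0\le s\le\lambda,\\ (\lambda/s)^{1/\theta}&\lambda\le s\le1.\end{cases}
$$
Fix $\lambda=\lambda(\theta)$ by the condition
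\begin{equation}
\label{eq:lambda}
\int_0^1w(s)\,ds+\theta w(1)=1.
\end{equation}
As $\lambda$ runs from $0$ to $1$, the left-hand side increases continuously and strictly from $0$ to $1+\theta$, so there is exactly one solution. Explicitly, \eqref{eq:lambda} says $\lambda-\theta^2\lambda^{1/\theta}=1-\theta$ if $\theta<1$, and $\lambda(2-\ln\lambda)=1$ if $\theta=1$. Define
$$
c(\theta)=\exp\left(-\int_0^1\ln w(s)\,ds\right)=\exp\left(\frac{\lambda-1-\ln\lambda}{\theta}\right).
$$
For instance, $\lambda(1)\approx0.3178$ and $c(1)\approx1.5905$, while $\lambda(\frac12)=2-\sqrt2$ and $c(\frac12)\approx1.273$.

\begin{theorem}
\label{thm:cd}
For every $\theta\in(0,1]$, the withholding ratio of competitive equilibrium in Cobb--Douglas markets is $\zeta^{\mathrm{CD}}_\theta=c(\theta)$. More precisely, $\zeta^{\mathrm{CD}}_\theta(n,m)\le c(\theta)$ for all $n$ and $m$, and $\zeta^{\mathrm{CD}}_\theta(m,m)\to c(\theta)$ as $m\to\infty$.
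\end{theorem}

\begin{proof}[Proof. (Upper bound)]
Take the numbers from Proposition \ref{prop:chain} $i)$. Let $H:[0,1]\to[0,1]$ be the piecewise linear function with $H(A_l)=H_l$ for $l=0,\dots,K$. Let $g$ be the positive step function equal to $1/t_l+\theta\eta_l/a_l$ on $(A_{l-1},A_l)$. The logarithm of the gain is at most $\int_0^1\ln g$.

Since the $t_l$ increase, the inequality $H(s)\le s(1-1/t_l)$ holds at both ends of $[A_{l-1},A_l]$. By linearity it holds on the whole interval. Hence, except at finitely many points,
$$g(s)\le1-\frac{H(s)}{s}+\theta H'(s).$$
Multiply by $w$ and integrate by parts:
$$
\int_0^1wg\le\int_0^1w+\theta w(1)H(1)-\int_0^1H(s)\left(\frac{w(s)}{s}+\theta w'(s)\right)ds.
$$
The bracket equals $1/s$ on $(0,\lambda)$ and $0$ on $(\lambda,1)$, so the last integral is nonnegative. With $H(1)\le1$ and \eqref{eq:lambda} we get $\int_0^1wg\le1$. Finally, $\ln(wg)\le wg-1$ gives
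$$\int_0^1\ln g\le\int_0^1wg-1-\int_0^1\ln w\le\ln c(\theta).\qedhere$$
\end{proof}

\begin{proof}[Proof. (Lower bound)]
This time define
$$H(s)=\frac{1}{\theta w(s)}\int_0^s(1-w(r))\,dr.$$
Then $H=0$ on $[0,\lambda]$, and $H(1)=1$ by \eqref{eq:lambda}. The quotient $H(s)/s$ is the product of $1/(\theta w(s))$ and the average of $1-w$ over $[0,s]$. Both are nonnegative and nondecreasing in $s$. So $H$ is nondecreasing and $H(s)\le s$.

On $(\lambda,1]$ we have $\theta w'(s)=-w(s)/s$, so differentiating $\theta wH$ gives
\begin{equation}
\label{eq:ode}
1-\frac{H(s)}{s}+\theta H'(s)=\frac1{w(s)}.
\end{equation}
The same identity is trivial on $(0,\lambda)$. Both one-sided derivatives of $H$ vanish at $\lambda$, so $H$ is continuously differentiable on $[0,1]$.

Now apply Proposition \ref{prop:chain} $ii)$ with
$$a_j=\frac1m,\qquad \eta_j=\left(1-\frac1m\right)\left(H\Big(\frac jm\Big)-H\Big(\frac{j-1}m\Big)\right).$$
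Here $\eta_j\ge0$ and $H_j=(1-1/m)H(j/m)<j/m=A_j$, as required. By \eqref{eq:ode} and the uniform continuity of $H'$, the $j$-th bracket in \eqref{eq:lower} equals $1/w(j/m)+o(1)$ as $m\to\infty$, uniformly in $j$. Since $1/w\ge1$, the logarithm of the product is
$$-\frac1m\sum_{j=1}^m\ln w(j/m)+o(1),$$
which tends to $\ln c(\theta)$.
\end{proof}

In these economies the manipulator sells only a sliver of the last commodity. His spending is passed along the chain, from each owner to the next, and returns to him in full as payment for that sliver.

\section{The withholding ratio of arbitrary mechanisms}
\label{sec:mechanisms}

A designer could try to discourage withholding by treating small declarations harshly. To keep the ratio below that of Proposition \ref{prop:two}, however, the treatment must worsen at a doubly exponential rate along a geometric sequence of declarations. Individual rationality permits only an exponential rate.

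\begin{theorem}
\label{thm:two}
Let $\theta\in(0,1]$. Every efficient and individually rational mechanism $\varphi$ for Cobb--Douglas economies with $n=m=2$ has $\zeta_\theta(\varphi)\ge\ee^{\theta/\ee}$. Competitive equilibrium is therefore optimal among these mechanisms.
\end{theorem}

\begin{proof}
Put $a=\theta/\ee<\frac12$ and suppose that $R=\zeta_\theta(\varphi)<\ee^a$. Choose $\epsilon\in(0,1)$ so small that
$$\beta=R\,\ee^{-a}\left(\frac{1+\epsilon}{1-\epsilon}\right)^a<1.$$
Let $N$ be a large integer and $\delta=\epsilon^N$. For $k=0,\dots,N$, let $\xi_k$ be the economy
$$
u_1(x_1)=x_{11}^ax_{12}^{1-a},\quad u_2(x_2)=x_{21}^{1-a}x_{22}^a,\quad e_1=(\epsilon^k,\delta),\quad e_2=(\delta,1).
$$

Let $s_k$ and $t_k$ be the fractions of the supply of commodities 1 and 2 that $\varphi(\xi_k)$ gives to agent 1. By individual rationality both bundles are strictly positive. By efficiency nothing is wasted and the marginal rates of substitution agree. With $\kappa=a^2/(1-a)^2<1$, this means
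$$
\frac{s_k}{1-s_k}=\kappa\,\frac{t_k}{1-t_k},\qquad\text{that is,}\qquad\frac{s_k}{t_k}=\frac{\kappa}{1-(1-\kappa)t_k}.
$$
The last expression is increasing in $t_k$, is at most $1$, and equals $a/(1-a)$ at $t_k=1-a$. Writing $v_k=t_k/(1-a)$, we obtain three facts:
\begin{enumerate}
\item $s_k\le t_k\le v_k$;
\item if $v_k\le1$, then $s_k\le av_k$;
\item if $v_k>1$, then $1-s_k<1-a$.
\end{enumerate}
By the third fact, in $\xi_0$ either agent 1 gets at most a fraction $1-a$ of commodity 2, or agent 2 gets at most a fraction $1-a$ of commodity 1. The economy $\xi_0$ is unchanged when the names of both the agents and the commodities are exchanged. Renaming them in $\varphi$ if necessary, we may assume $v_0\le1$.

Let $k<N$ and suppose that $v_k\le1$. By withholding $(1-\epsilon)\epsilon^k$ units of commodity 1, agent 1 turns $\xi_k$ into $\xi_{k+1}$. The supply of commodity 1 in $\xi_k$ is $\epsilon^k+\delta\le(1+\epsilon)\epsilon^k$, and the supply of commodity 2 does not change. As the gain is at most $R$,
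$$
\big(\theta(1-\epsilon)\epsilon^k\big)^a\,t_{k+1}^{1-a}\le R\,\big(s_k(1+\epsilon)\epsilon^k\big)^a\,t_k^{1-a}.
$$
By the second fact and $(a/\theta)^a=\ee^{-a}$, this implies $v_{k+1}^{1-a}\le\beta v_k$. In particular $v_{k+1}\le1$, so the inequality holds for all $k<N$ by induction. It gives $v_1\le\beta^{1/(1-a)}$ and $v_{k+1}\le v_k^{1/(1-a)}$, and hence
$$v_N\le\beta^{(1-a)^{-N}}.$$

In $\xi_N$ agent 1 owns $(\delta,\delta)$. Individual rationality and the first fact give
$$
\epsilon^N=\delta\le(2\delta s_N)^a\big((1+\delta)t_N\big)^{1-a}\le2v_N\le2\beta^{(1-a)^{-N}}.
$$
Since $\epsilon$ and $\beta<1$ do not depend on $N$, this is false for large $N$. The last sentence of the theorem now follows from Proposition \ref{prop:two}.
\end{proof}

With complements, an agent can make his own commodity a bottleneck for everybody else. We show that a mechanism with a finite ratio must then leave him a fixed share of it, and that efficiency hands him almost all of the remaining commodities.

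\begin{theorem}
\label{thm:ces}
Let $\theta\in(0,1]$, $\rho<0$ and $m>n\ge2$. Among the efficient and individually rational mechanisms for the CES market with exponent $\rho$, the minimum of $\zeta_\theta(\varphi)$ is exactly $n$.
\end{theorem}

\begin{proof}[Proof. (Lower bound)]
Suppose that $R=\zeta_\theta(\varphi)$ is finite. Fix $\kappa\in(0,1)$ and let
$$
u_i(x)=\Big(\sum_{j=1}^md_{ij}^{1-\rho}x_j^\rho\Big)^{1/\rho},\qquad
d_{ij}=\begin{cases}1&j=m,\\ \kappa^2&j=i,\\ \kappa&\text{otherwise.}\end{cases}
$$
Let $0<\delta<1/n^2$. There is one unit of every commodity. For $j\le n$, each agent other than $j$ owns $\delta$ of commodity $j$, and agent $j$ owns the rest. The commodities $j>n$ are owned in equal parts.

Some agent receives at most $1/n$ of commodity $m$. By the symmetry of the economy we may call him agent 1. For $z\in[n\delta,1]$, let $\xi(z)$ be the economy in which his holding of commodity 1 is reduced until the total supply of that commodity is $z$. Put $C=\kappa^{2(1-\rho)/\rho}$ and
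$$
U(y,v)=u_1(y,v,\dots,v)=\Big(\kappa^{2(1-\rho)}y^\rho+\big(1+(m-2)\kappa^{1-\rho}\big)v^\rho\Big)^{1/\rho}.
$$
Because $\rho<0$, we have $u_1(x)\le x_m$ and $u_1(x)\le Cx_1$ for every bundle $x$, and $U(y,v)/y\to C$ as $y\to0$ for fixed $v>0$. In particular, $u_1(\varphi_1(\xi(1)))\le1/n$.

Consider $x=\varphi(\xi(z))$. By individual rationality it is strictly positive. By efficiency nothing is wasted and the gradients $\nabla u_i(x_i)$ are proportional to each other. Hence $x_{ij}=\mu_id_{ij}\pi_j$ for some positive numbers $\mu_i$ and $\pi_j$. If $\sigma_j$ is the fraction of commodity $j$ that goes to agent 1, then
$$\frac{\sigma_j}{1-\sigma_j}=\frac{\mu_1d_{1j}}{\sum_{k\ne1}\mu_kd_{kj}}.$$
Put $\mu=\mu_1/\sum_{k\neq1}\mu_k$. The quotient above equals $\kappa\mu$ for $j=1$ and is at least $\mu$ for $j\ne1$. Writing $s(z)=\sigma_1$, we get $\sigma_j/(1-\sigma_j)\ge s(z)/\kappa$, that is, $\sigma_j\ge s(z)/(s(z)+\kappa)$ for all $j\neq1$.

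For $n\delta\le z'<z\le1$, agent 1 can turn $\xi(z)$ into $\xi(z')$ by withholding $z-z'$ units of commodity 1. Therefore
\begin{equation}
\label{eq:step}
R\,u_1\big(\varphi_1(\xi(z))\big)\ge U\left(\theta(z-z'),\frac{s(z')}{s(z')+\kappa}\right).
\end{equation}
We now examine the supplies $n\delta$, $\sqrt\delta$ and $1$ in turn.

In $\xi(n\delta)$, agent 1 owns at least $\delta$ of everything. Individual rationality gives $\delta\,U(1,1)\le C\,s(n\delta)\,n\delta$. So $s(n\delta)\ge s_*$, where $s_*=U(1,1)/(Cn)>0$ does not depend on $\delta$.

Next, \eqref{eq:step} with $z=\sqrt\delta$ and $z'=n\delta$ gives
$$
RC\,s(\sqrt\delta)\sqrt\delta\ge U\left(\theta(\sqrt\delta-n\delta),\frac{s_*}{s_*+\kappa}\right).
$$
The right-hand side does not involve $\varphi$ and equals $(1+o(1))\,C\theta\sqrt\delta$ as $\delta\to0$. So if $\delta$ was chosen small enough, then $s(\sqrt\delta)\ge\theta/(2R)$.

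Finally, we use \eqref{eq:step} with $z=1$ and $z'=\sqrt\delta<\frac12$:
$$
\frac Rn\ge U\left(\frac\theta2,\frac{\theta}{\theta+2R\kappa}\right).
$$
This holds for every $\kappa\in(0,1)$. By the formula for $U$, the right-hand side tends to $1$ as $\kappa\to0$. Hence $R\ge n$.
\end{proof}

\begin{proof}[Proof. (Upper bound)]
In a given economy, let $V_i$ be the largest utility of agent $i$ over the compact set of individually rational allocations, and choose an allocation attaining it. Let $\bar x$ be the average of these $n$ allocations. By concavity and nonnegativity of the utilities, $\bar x$ is individually rational and $u_i(\bar x_i)\ge V_i/n$. Let $\varphi$ maximise the sum of utilities over the allocations that every agent weakly prefers to $\bar x$. This mechanism is efficient and individually rational, and gives agent $i$ at least $V_i/n$.

Suppose that agent $i$ withholds $h$. His bundle $\varphi_i(\xi')+\theta h$ and the bundles $\varphi_k(\xi')$, $k\ne i$, form an allocation of the true economy that is individually rational for all $k\neq i$. If it is individually rational for $i$ too, his utility is at most $V_i$ by definition. If not, his utility is below $u_i(e_i)\le V_i$. In both cases the gain is at most $n$.
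\end{proof}

Table \ref{tab} gives an overview.

\begin{table}[!ht]
\caption{Withholding ratios under Assumption \ref{ass}, for $\theta\in(0,1]$. Sizes that are not specified are chosen in the worst case. The last column refers to efficient and individually rational mechanisms.}
\label{tab}
\begin{center}
\begin{tabular}{lcc}
\hline
Market & Equilibrium & Best mechanism\\
\hline
Linear & $1+\theta$ & $\le1+\theta$\\
CES, $0<\rho<1$ & $\le1+\theta$ & $\le1+\theta$\\
Cobb--Douglas, $n=m=2$ & $\ee^{\theta/\ee}$ & $\ee^{\theta/\ee}$\\
Cobb--Douglas & $c(\theta)$ & in $[\ee^{\theta/\ee},c(\theta)]$\\
CES, $\rho<0$, $n$ agents, $m>n$ & $\infty$ & $n$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

In a Cobb--Douglas economy with positive endowments, hiding goods raises an agent's equilibrium utility by at most about $59\%$, and long chains of trade come arbitrarily close to this. With full recovery, no efficient and individually rational mechanism can push the worst case below about $44\%$. Storage losses are an effective deterrent under substitutes, since the ratio tends to $1$ as $\theta\to0$. Under CES complements with $m>n$ they do not change the optimal ratio at all, as long as something is recovered.

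We have not determined the ratio of competitive equilibrium for CES exponents $0<\rho<1$, and Theorem \ref{thm:cd} makes no claim about misreported exponents. We also do not know whether competitive equilibrium remains optimal in Cobb--Douglas economies of arbitrary size. For $\theta=1$, the best ratio that a mechanism can guarantee there lies between $\ee^{1/\ee}\approx1.4447$ and $c(1)\approx1.5905$.

\end{document}
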